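# Improved Risk Bounds for Shallow Learning with Multinomial Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial dropout trains a linear model on $k$ randomly sampled features of each example. Li, Gong and Yang proved that stochastic gradient descent comes within $Br/\sqrt n$ of the dropout risk of any weight vector of norm $r$, where $B^2$ bounds the second moment of the corrupted features. For logistic regression, under the same assumptions, we reduce this error to
$$O\!\left(\frac kn\,\log\Big(1+\log\Big(1+\frac{Br\sqrt n}{k}\Big)\Big)\right).$$
General results on logistic regression give a full logarithm in place of the double logarithm. The saving comes from dropout itself: its noise dominates, in the convex order, the error of rounding every weight to a randomly shifted power of two. Our predictor is a mixture that reads at most $2k$ sampled features. We show that its risk is optimal up to the double logarithm, and that no linear predictor improves on $Br/\sqrt n$. For arbitrary sequences we determine the minimax regret up to constants, and there the double logarithm is necessary.

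## 1 Introduction

Dropout regularizes a model by deleting a random part of its inputs during training. Li, Gong and Yang [1] proposed to select the retained features by $k$ independent draws from a distribution $\mathbf p$. Their main theorem bounds the risk of stochastic gradient descent (SGD) by the dropout risk of a comparator plus $GBr/\sqrt n$, where $G=1$ for the logistic loss. In that analysis dropout is purely a cost, since stronger noise increases $B$.

In this paper, we show that the noise also makes the comparator much easier to match. A model that works after its features have been resampled cannot depend on the precise values of its weights. It is enough to learn the sign and the order of magnitude of $2k$ weights, together with one real scale factor. An order of magnitude takes only doubly logarithmically many bits to describe.

Our contributions are the following.

- We prove a risk bound of order $(k/n)\log\log(Br\sqrt n/k)$ under the assumptions of [1], with no explicit dependence on the dimension.
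- We show that two runs of the SGD of [1] already give a rate of $k/n$ up to a squared logarithm.
- We prove a lower bound of order $\min\{1,k/n,Br/\sqrt n\}$ for all predictors and of order $Br/\sqrt n$ for linear ones. We also give matching upper and lower bounds on the regret.

Sections 2 and 3 contain background. Section 4 gives the upper bounds and Section 5 the lower bounds. All proofs are in the supplement.

## 2 Related Work

In this section, we discuss earlier risk bounds for dropout and for logistic regression.

Wager et al. [2] interpreted dropout as a data-dependent regularizer. Generalization bounds in terms of weight norms or of that regularizer appear in [3, 4]. Jain et al. [5] obtained $1/n$ rates under curvature assumptions that we do not make. Kingma et al. [6] observed that multiplicative noise pairs naturally with a prior that is uniform on a logarithmic scale. Our prior follows this idea.

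Without dropout, Hazan et al. [7] showed that linear predictors cannot attain fast rates for the logistic loss unless the constants are exponential in the norm. Predictors outside the linear class can. Fixing a dropout mask leaves a logistic regression in at most $k$ variables, so their guarantees transfer to our problem. We take the transferred bounds as the state of the art.

| Method | Error term |
|---|---|
| Dropout SGD [1] | $Br/\sqrt n$ |
| Bayesian mixtures [8, 9, 10] | $k\log(nBr)/n$ |
| Transductive priors [11], no moment or norm assumption | $k\log(n)/n$ |
| Sample minmax predictor [12], almost surely bounded features | $(k+B^2r^2)/n$ |
| Theorem 1 | $k\log\log(Br\sqrt n/k)/n$ |

Theorem 1 improves on [11] whenever $\log(Br)\le n^{o(1)}$. It cannot be obtained from a general regret bound for logistic regression, because without dropout the regret grows like the dimension times the logarithm of the norm [9].

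Our proof uses dithered quantization [13], a majorization inequality for exchangeable sums [14], the progressive mixture rule [15], and the predictor of [12] in dimension one. Sharing one mask among many examples was proposed in [16]. The new steps are an exact comparison between rounded models and multinomial dropout, and a bound for the one-dimensional predictor with unbounded features.

## 3 Preliminaries

In this section, we fix notation and recall the theorem to be improved.

Let $(\mathbf x,y)\sim\mathcal P$ with $\mathbf x\in\mathbb R^d$ and $y\in\{\pm1\}$. Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(z,y)=-\log\sigma(yz)$. The risk of a predictor $f$ is $\mathcal L(f)=\mathrm E[\ell(f(\mathbf x),y)]$, and we write $\mathcal L(\mathbf w)$ when $f(\mathbf x)=\mathbf w^\top\mathbf x$. A *mixture* of predictors $f_a$ with weights $\omega_a$ is the predictor $f$ with $\sigma(f)=\sum_a\omega_a\sigma(f_a)$. The letters $c$ and $C$ denote positive absolute constants.

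**Definition 1 (Multinomial Dropout [1]).** Let $\mathbf p$ be a probability vector with positive entries. Draw $J_1,\dots,J_k$ independently from $\mathbf p$, let $m_j$ count the draws equal to $j$, and set $\epsilon_j=m_j/(kp_j)$. The corrupted feature vector is the entrywise product $\mathbf x\circ\boldsymbol\epsilon$.

**The dropout risk.** With $R=R_{\mathcal D,\mathcal M}\ge0$ denoting the regularizer of [1], the dropout risk is
$$\widehat{\mathcal L}(\mathbf w)=\mathrm E[\ell(\mathbf w^\top(\mathbf x\circ\boldsymbol\epsilon),y)]=\mathcal L(\mathbf w)+R(\mathbf w)=\mathrm E_{\boldsymbol\epsilon}[\mathcal L(\mathbf w\circ\boldsymbol\epsilon)].$$
Theorem 1 of [1] assumes
$$\mathrm E\|\mathbf x\circ\boldsymbol\epsilon\|_2^2\le B^2,\qquad \|\mathbf w_*\|_2\le r, \tag{1}$$
and shows that the averaged SGD iterate satisfies
$$\mathrm E[\mathcal L(\widehat{\mathbf w}_n\circ\boldsymbol\epsilon)]\le\mathcal L(\mathbf w_*)+R(\mathbf w_*)+\frac{Br}{\sqrt n}. \tag{2}$$

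**Remark:** The left side of (2) is the risk of a predictor that reads $k$ sampled features. The theorem in [1] is phrased for Lipschitz losses. We treat the logistic loss, for which $R$ is defined there. Some restriction is needed, since for the hinge loss even a constant feature forces the rate $1/\sqrt n$.

## 4 Learning with Multinomial Dropout

In this section, we state the main bound and then construct the predictor. Throughout,
$$A=\frac{Br\sqrt n}{k},\qquad \mathrm{LL}(t)=\log(1+\log(1+t)),\qquad \Lambda=\mathrm{LL}(A).$$

**Theorem 1.** *Assume (1), and let $K$ be an integer with $k<K\le2k$. The predictor $\widehat f_n$ of Figure 1, which reads only $K$ features sampled from $\mathbf p$, satisfies*
$$\mathrm E[\mathcal L(\widehat f_n)]\le\mathcal L(\mathbf w_*)+R(\mathbf w_*)+\frac{Ck}{n}\left(\Lambda+\log\frac{2k}{K-k}\right).$$
*The expectation is over the $n$ examples and the sampling. The predictor does not depend on $r$.*

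**Remark:** Take $K=2k$, or $K=\lceil1.01k\rceil$. The error in (2) equals $(k/n)A$, and for $A\ge1$ Theorem 1 replaces $A$ by $C\,\mathrm{LL}(A)$. For $A<1$ we have $A\le2\,\mathrm{LL}(A)$, so (2) is already of this order. Thus the error $O(k\Lambda/n)$ is attainable for all parameters, and it never exceeds the error in (2) by more than a constant factor.

The improvement has three costs. The predictor is not linear, it uses more than $k$ draws, and computing it takes time exponential in $k$. The first is unavoidable by Theorem 3. Section 4.3 removes the other two at the price of logarithmic factors.

### 4.1 Rounded Dropout Models

We first define a countable family of models with coarse weights.

**Definition 2 (Rounded Dropout Models).** Let $\gamma=K/k$ and $\tau=\sqrt{k/n}/B$. Draw $J_1,\dots,J_K$ from $\mathbf p$ and $U_1,\dots,U_K$ uniformly from $[0,1)$, all independently. Let
$$\mathcal Q_t=\{\pm\tau\gamma^{a+U_t}:a=0,1,2,\dots\},\qquad \mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_K .$$
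For $\mathbf u\in\mathcal Q$ define
$$g_{\mathbf u}(\mathbf x)=\frac1K\sum_{t=1}^K u_t\,\frac{x_{J_t}}{p_{J_t}}.$$
The prior $\pi$ on $\mathcal Q$ is generated in two steps. For each distinct index $j$ among $J_1,\dots,J_K$, independently draw an integer $b_j\ge0$ with probability $1/((b_j+1)(b_j+2))$. Then draw each $u_t$ independently and uniformly from the points of $\mathcal Q_t$ with $2^{b_{J_t}}\le|u_t|/\tau<2^{b_{J_t}+2}$.

The next proposition shows that, after one rescaling, these models are as good as any dropout model.

**Proposition 1.** *For every $\mathbf w$ with $\|\mathbf w\|_2\le r$ there are random $\mathbf u\in\mathcal Q$ and $\beta\in[1/2,1]$, determined by $\mathbf w$, $(J_t,U_t)_{t\le K}$ and auxiliary coins, such that*
$$\log\frac1{\pi(\mathbf u)}\le\Gamma:=K\log\frac{24k}{K-k}+2K\Lambda, \tag{3}$$
*and, for every $\mathbf x$ and every function $\varphi$ with $0\le\varphi''\le\mu$,*
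$$\mathrm E[\varphi(\beta g_{\mathbf u}(\mathbf x))]\le\mathrm E_{\boldsymbol\epsilon}[\varphi(\mathbf w^\top(\mathbf x\circ\boldsymbol\epsilon))]+\frac{\mu\tau^2}{2}\,\mathrm E_{\boldsymbol\epsilon}\|\mathbf x\circ\boldsymbol\epsilon\|_2^2. \tag{4}$$

**Remark:** The last term of (4) comes only from weights smaller than $\tau$. Larger weights are changed by factors of up to two, at no cost.

The scale $\beta$ must still be learned accurately. Discretizing it would add $\log(n)/n$ to the risk, so we fit it with the sample minmax predictor of [12]. Given pairs $(z_i,y_i)\in\mathbb R\times\{\pm1\}$, let $\beta^{z,y}$ be the largest minimizer over $[1/2,1]$ of $\sum_i\ell(\beta z_i,y_i)+\ell(\beta z,y)$. The label $y$ at the point $z$ is assigned the probability
$$q(y\mid z)=\frac{\sigma(\beta^{z,y}yz)}{\sigma(\beta^{z,1}z)+\sigma(-\beta^{z,-1}z)}. \tag{5}$$

> **Learning with Rounded Dropout Models**
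>
> **Input:** $n$ examples and the parameters $\mathbf p,k,K,B$. Set $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.
>
> 1. Draw $(J_t,U_t)_{t\le K}$ once, as in Definition 2.
> 2. For each $\mathbf u\in\mathcal Q$, apply (5) to the first $n_1$ examples with $z=g_{\mathbf u}(\mathbf x)$. Call the resulting predictor $f_{\mathbf u}$.
> 3. For $i=0,\dots,n_2$, let $\bar f_i$ be the mixture of the $f_{\mathbf u}$ with weights proportional to $\pi(\mathbf u)e^{-S_i(\mathbf u)}$. Here $S_i(\mathbf u)$ is the total loss of $f_{\mathbf u}$ on the first $i$ remaining examples.
>
> **Output:** the uniform mixture $\widehat f_n$ of $\bar f_0,\dots,\bar f_{n_2}$.

*Figure 1: The predictor of Theorem 1.*

### 4.2 Choice of the Sampling Probabilities

Next, we revisit the choice of $\mathbf p$. The rule $p_j\propto\sqrt{\mathrm E[x_j^2]}$ of [1] minimizes $B$. In Theorem 1, $B$ hardly matters, so $\mathbf p$ can be devoted to reducing $R(\mathbf w_*)$. We assume that no feature is identically zero.

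**Proposition 2.** *For $\|\mathbf w_*\|_2\le r$ we have $R(\mathbf w_*)\le\frac{r^2}{8k}\max_j\mathrm E[x_j^2]/p_j$. This bound is minimized by $p_j\propto\mathrm E[x_j^2]$, where it equals $r^2\,\mathrm E\|\mathbf x\|_2^2/(8k)$.*

**Remark:** Under the square-root rule this bound can be larger by a factor of order $\sqrt d$. This happens when one feature has second moment $1$ and the others have second moment $1/d$.

### 4.3 Stochastic Optimization with Two Runs

Finally, we give an efficient variant that uses exactly $k$ draws. Let $n\ge2k$ be even, and split the sample into halves. On each half, run the SGD of [1] from zero for $T$ steps of size $r/(B\sqrt T)$. Each step uses a uniformly chosen example of that half and a fresh mask. Let $\mathbf w^{(1)},\mathbf w^{(2)}$ be the two averaged iterates. With $\alpha=k/(2n)$ and one more mask $\boldsymbol\epsilon$, define $\widetilde f$ by
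$$\sigma(\widetilde f(\mathbf x))=\alpha+\frac{1-2\alpha}{2}\sum_{a=1}^2\sigma\big(\mathbf w^{(a)\top}(\mathbf x\circ\boldsymbol\epsilon)\big).$$

**Theorem 2.** *Under (1),*
$$\mathrm E[\mathcal L(\widetilde f)]\le\mathcal L(\mathbf w_*)+R(\mathbf w_*)+\frac{Br}{\sqrt T}+\frac{Ck}{n}\log^2\frac{en}{k}.$$

**Remark:** Error $\varepsilon$ takes $O(B^2r^2/\varepsilon^2)$ updates, as in (2), but only $O((k/\varepsilon)\log^2(1/\varepsilon))$ examples. Smoothed mixtures of two logistic models were analyzed by Vijaykumar [17], who selects them by the star algorithm. Our proof uses the offset symmetrization of [18].

## 5 Lower Bounds

In this section, we examine how far these bounds are from optimal. The learner may see the uncorrupted features throughout.

### 5.1 Risk

**Theorem 3.** *Let $k,n\ge1$ and $Br\sqrt n\ge2$. In each case below there is a dimension $d$, with uniform $\mathbf p$, such that for every learner some $\mathcal P$ and $\mathbf w_*$ satisfying (1) give the stated inequality.*

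*(a) For arbitrary predictors,*
$$\mathrm E[\mathcal L(\widehat f)]-\widehat{\mathcal L}(\mathbf w_*)\ge c\min\Big\{1,\frac kn,\frac{Br}{\sqrt n}\Big\}.$$

*(b) For linear predictors, if also $Br\le\sqrt n$,*
$$\mathrm E[\mathcal L(\widehat{\mathbf w})]-\widehat{\mathcal L}(\mathbf w_*)\ge\frac{Br}{32\sqrt n}.$$

**Remark:** For $A\ge1$ and $k\le n$, the minimax error therefore lies between $ck/n$ and $Ck\Lambda/n$. Part (b) is an easier, heavy-tailed counterpart of the lower bound in [7].

### 5.2 Regret

The proof of (2) goes through a regret bound for arbitrary sequences, and in that setting we can identify the exact order. Consider sequences with $\sum_{i\le n}\mathrm E_{\boldsymbol\epsilon}\|\mathbf x_i\circ\boldsymbol\epsilon\|_2^2\le nB^2$. A learner predicts $\widehat z_i$ from $\mathbf x_i$ and the past, and its regret is
$$\sum_{i=1}^n\ell(\widehat z_i,y_i)-\min_{\|\mathbf w\|_2\le r}\sum_{i=1}^n\mathrm E_{\boldsymbol\epsilon}[\ell(\mathbf w^\top(\mathbf x_i\circ\boldsymbol\epsilon),y_i)].$$

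**Theorem 4.** *For every $d$ and $\mathbf p$, some learner has regret at most $Ck(1+\Lambda)+\log(n+1)$ on all such sequences. Conversely, let $d=k$ with uniform $\mathbf p$, and suppose $Br\ge1$, $A\ge2^{10}$ and $n\ge2k\Lambda$. Then every learner has regret at least $c(k\Lambda+\log n)$ on some such sequence.*

## 6 Conclusion

We have reduced the error in the risk bound for logistic regression with multinomial dropout from $Br/\sqrt n$ to $k/n$ times a double logarithm. The reason is that dropout noise absorbs coarse rounding of the weights. For regret, the double logarithm is necessary. For independent examples we do not know whether it can be removed, nor whether the rate of Theorem 1 can be reached in time polynomial in $k$.

## 7 Supplement

### 7.1 Proof of Theorem 1

We need the following bound for the predictor (5), proved in the next subsection.

**Lemma 1.** *Let $(z_i,y_i)_{i\le N}$ be independent copies of $(z,y)$, and let $q$ be computed from the first $N-1$ pairs. For every $\beta\in[1/2,1]$,*
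$$\mathrm E[-\log q(y_N\mid z_N)]\le\mathrm E[\ell(\beta z,y)]+\frac{11+6\log\log(e+N\,\mathrm E[z^2])}{N}.$$

Take $(\mathbf u,\beta)$ from Proposition 1 with $\mathbf w=\mathbf w_*$. These variables and $(J_t,U_t)_{t\le K}$ are independent of the data, and we first condition on all of them.

Append an independent example to the second part of the sample, and number these examples $1,\dots,n_2+1$. The probabilities assigned to their labels by the successive mixtures telescope:
$$\sum_{i=0}^{n_2}\ell(\bar f_i(\mathbf x_{i+1}),y_{i+1})=-\log\sum_{\mathbf u'}\pi(\mathbf u')e^{-S_{n_2+1}(\mathbf u')}\le S_{n_2+1}(\mathbf u)+\log\frac1{\pi(\mathbf u)}. \tag{6}$$
Take expectations and divide by $n_2+1\ge n/2$. Convexity of $-\log$ and (3) give
$$\mathrm E[\mathcal L(\widehat f_n)]\le\mathrm E[\mathcal L(f_{\mathbf u})]+\frac{2\Gamma}{n}.$$
Apply Lemma 1 with $z=g_{\mathbf u}(\mathbf x)$ and $N=n_1+1\in[n/2,n]$. Removing the conditioning and using concavity of $\log\log(e+t)$, we get
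$$\mathrm E[\mathcal L(\widehat f_n)]\le\mathrm E[\mathcal L(\beta g_{\mathbf u})]+\frac2n\Big(\Gamma+11+6\log\log\big(e+n\,\mathrm E[g_{\mathbf u}(\mathbf x)^2]\big)\Big). \tag{7}$$

Since $0\le\ell''\le1/4$, inequality (4) yields
$$\mathrm E[\mathcal L(\beta g_{\mathbf u})]\le\widehat{\mathcal L}(\mathbf w_*)+\frac{\tau^2B^2}{8}=\widehat{\mathcal L}(\mathbf w_*)+\frac{k}{8n}.$$
Inequality (4) with $\varphi(t)=t^2$, together with $\beta\ge1/2$, yields
$$n\,\mathrm E[g_{\mathbf u}(\mathbf x)^2]\le4n(r^2+\tau^2)B^2=4(k^2A^2+k).$$
Hence
$$\log\big(e+n\,\mathrm E[g_{\mathbf u}(\mathbf x)^2]\big)\le\log\big(7k^2(1+A)^2\big)\le2k\big(1+\log(1+A)\big),$$
so the double logarithm in (7) is at most $\log(2k)+\Lambda$. Substituting these bounds and the value of $\Gamma$ into (7) proves the theorem. ∎

### 7.2 Proof of Lemma 1

Let $\zeta_i=y_iz_i$ and $F(b)=-\sum_{i\le N}\log\sigma(b\zeta_i)$. Flipping the $i$-th label changes $F(b)$ into $F(b)+b\zeta_i$. Let $\widehat\beta$ and $\beta_i$ be the largest minimizers of these two functions on $[1/2,1]$, and put
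$$D_l(b)=|\sigma(b\zeta_l)-\sigma(\widehat\beta\zeta_l)|,\qquad\Delta_i=D_i(\beta_i).$$
When the $i$-th pair is held out, (5) has loss
$$-\log\sigma(\widehat\beta\zeta_i)+\log\big(1+\sigma(\widehat\beta\zeta_i)-\sigma(\beta_i\zeta_i)\big)\le-\log\sigma(\widehat\beta\zeta_i)+\Delta_i$$
on that pair. As in [12], exchangeability and $F(\widehat\beta)\le F(\beta)$ give
$$\mathrm E[-\log q(y_N\mid z_N)]\le\mathrm E[\ell(\beta z,y)]+\frac1N\,\mathrm E\sum_i\Delta_i .$$

The optimality conditions are $F'(\widehat\beta)(\beta_i-\widehat\beta)\ge0$ and $(F'(\beta_i)+\zeta_i)(\widehat\beta-\beta_i)\ge0$. Adding them and using convexity gives $|F'(\beta_i)-F'(\widehat\beta)|\le|\zeta_i|$. Every summand of $F'$ is nondecreasing, so this reads
$$\sum_l|\zeta_l|\,D_l(\beta_i)\le|\zeta_i|. \tag{8}$$
Let $M=\#\{i:|\zeta_i|>1\}$. We split the indices into three groups.

*Small values: $|\zeta_i|\le1$.* Let $V$ be the sum of $\zeta_i^2$ over this group. If $V=0$, the group contributes nothing. Otherwise, since $1/6\le\sigma'\le1/4$ on $[-1,1]$, (8) gives $|\beta_i-\widehat\beta|\le6|\zeta_i|/V$ and then $\Delta_i\le\frac32\zeta_i^2/V$. The group contributes at most $3/2$.

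*Large values: $|\zeta_i|>2\log(e+M)$.* Both $\widehat\beta$ and $\beta_i$ are at least $1/2$, so $\Delta_i\le e^{-|\zeta_i|/2}\le1/(e+M)$. The group contributes at most $1$.

*Remaining values.* They lie in at most $2+\log_2\log(e+M)$ ranges $2^j<|\zeta_i|\le2^{j+1}$. Fix a range, and consider its indices $l$ with $\beta_l\ge\widehat\beta$. Let $i$ be the one with the largest $\beta_i$. By monotonicity $D_l(\beta_i)\ge\Delta_l$ for all of them, so (8) bounds the sum of their $\Delta_l$ by $2$. The indices with $\beta_l<\widehat\beta$ are handled symmetrically. Each range thus contributes at most $4$.

Altogether $\sum_i\Delta_i\le11+6\log\log(e+M)$. Jensen's inequality and $\mathrm E[M]\le N\,\mathrm E[z^2]$ finish the proof. ∎

### 7.3 Proof of Proposition 1

*Construction.* If $|w_{J_t}|\ge\tau$, let $v_t=w_{J_t}$. Otherwise use a fresh coin to draw $v_t\in\{\pm\tau\}$ with mean $w_{J_t}$. Set
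$$a_t=\big\lceil\log_\gamma(|v_t|/\tau)-U_t\big\rceil\ge0,\qquad u_t=\operatorname{sign}(v_t)\,\tau\gamma^{a_t+U_t},\qquad\rho_t=u_t/v_t .$$
The number $\log_\gamma\rho_t$ is the fractional part of $U_t-\log_\gamma(|v_t|/\tau)$. Given all the $(J_t,v_t)$, these fractional parts are independent and uniform on $[0,1)$. Hence $\rho_t\in[1,\gamma)$, and the vector $(\rho_t)$ is independent of $(J_t,v_t)_{t\le K}$. Let $\beta=K/\sum_t\rho_t\in[1/2,1]$.

*Proof of (4).* Put $Z_t=v_tx_{J_t}/p_{J_t}$ and $c_t=\rho_t/\sum_s\rho_s$, so that $\beta g_{\mathbf u}(\mathbf x)=\sum_tc_tZ_t$. The $Z_t$ are i.i.d. and independent of $\mathbf c$. Moreover,
$$\sum_tc_t=1,\qquad 0\le c_t\le\gamma/K=1/k .$$
The vertices of this polytope are the vectors with $k$ entries equal to $1/k$ and the rest zero. The function $\mathbf c\mapsto\mathrm E[\varphi(\sum_tc_tZ_t)]$ is convex and has the same value at every vertex. Therefore
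$$\mathrm E[\varphi(\beta g_{\mathbf u}(\mathbf x))]\le\mathrm E\Big[\varphi\Big(\frac1k\sum_{t\le k}Z_t\Big)\Big].$$
Let $\boldsymbol\epsilon$ be the mask formed from $J_1,\dots,J_k$. Given these indices, the last average has mean $\mathbf w^\top(\mathbf x\circ\boldsymbol\epsilon)$. Its variance is at most
$$\frac{\tau^2}{k^2}\sum_jm_j\frac{x_j^2}{p_j^2}\le\tau^2\|\mathbf x\circ\boldsymbol\epsilon\|_2^2,$$
because $m_j\le m_j^2$. Taylor's theorem now gives (4).

*Proof of (3).* Let $b_j=\lfloor\log_2\max\{1,|w_j|/\tau\}\rfloor$. Then $2^{b_{J_t}}\le|u_t|/\tau<2^{b_{J_t}+2}$. Since $\log_2\gamma\ge\gamma-1$, the number of points of $\mathcal Q_t$ in this range is at most
$$2\lceil2/\log_2\gamma\rceil\le\frac{6k}{K-k}.$$
Also $(b_j+1)(b_j+2)\le4(1+\log(1+|w_j|/\tau))^2$. With $I$ the set of distinct sampled indices, it follows that
$$\log\frac1{\pi(\mathbf u)}\le K\log\frac{24k}{K-k}+2\sum_{j\in I}\mathrm{LL}(|w_j|/\tau).$$
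The function $\mathrm{LL}$ is increasing and concave with $\mathrm{LL}(0)=0$. Since $|I|\le K$ and $\sum_{j\in I}|w_j|\le r\sqrt K$, the last sum is at most $K\,\mathrm{LL}(r/(\tau\sqrt K))\le K\Lambda$. ∎

### 7.4 Proof of Proposition 2

Since $\ell''\le1/4$,
$$R(\mathbf w_*)\le\frac18\,\mathrm E\big[\mathrm{Var}_{\boldsymbol\epsilon}(\mathbf w_*^\top(\mathbf x\circ\boldsymbol\epsilon))\big]\le\frac1{8k}\sum_jw_{*j}^2\frac{\mathrm E[x_j^2]}{p_j}.$$
The same calculation is made in [1] for a quadratic approximation of $R$. It gives the stated bound. The maximum of $\mathrm E[x_j^2]/p_j$ is at least its $\mathbf p$-average, which is $\mathrm E\|\mathbf x\|_2^2$. Equality holds when $p_j\propto\mathrm E[x_j^2]$. ∎

### 7.5 Proof of Theorem 2

Let $m=n/2$ and $H=\log(1/\alpha)\ge1$. Write $P$ for expectation under $\mathcal P$ and $P_m$ for the average over the first half. Fix the test mask $\boldsymbol\epsilon$, and put
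$$\bar\ell_{\mathbf w}(\mathbf x,y)=\min\{\ell(\mathbf w^\top(\mathbf x\circ\boldsymbol\epsilon),y),H\},\qquad h_{\mathbf w}=(\bar\ell_{\mathbf w}-\bar\ell_{\mathbf w^{(2)}})/H .$$
Abbreviate $\bar\ell_a=\bar\ell_{\mathbf w^{(a)}}$. The predictor gives the true label probability at least $(1-2\alpha)(e^{-\bar\ell_1}+e^{-\bar\ell_2})/2$. Its loss is therefore at most
$$4\alpha+\frac{\bar\ell_1+\bar\ell_2}{2}-\log\cosh\frac{\bar\ell_1-\bar\ell_2}{2}.$$
For $|t|\le H$ we have $\log\cosh(t/2)\ge\min\{t^2,|t|\}/9\ge t^2/(9H)$. The two runs have the same law, and $\mathrm E[(P-P_m)\bar\ell_2]=0$ by independence. Hence
$$\mathrm E[\mathcal L(\widetilde f)]\le4\alpha+\mathrm E[P_m\bar\ell_1]+H\,\mathrm E\sup_{\mathbf w}\Big[(P-P_m)h_{\mathbf w}-\tfrac19Ph_{\mathbf w}^2\Big]. \tag{9}$$

Condition on $\mathbf w^{(2)}$. At each example, $h_{\mathbf w}\in[-1,1]$ is a monotone function of a linear form in at most $k$ fixed coordinates of $\mathbf w$. The class thus has pseudo-dimension at most $k$. By [19], such a class has an $L_1(P_m)$-net of radius $\delta\le1$ and logarithmic size at most $Ck\log(e/\delta)$. Take $\delta=k/m$.

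Let $a=1/19$, let $\xi_i$ be independent random signs, and let $h_i$ be the value of $h$ at the $i$-th example. For $s\in\{1,2\}$,
$$\mathrm E_\xi\exp\Big(2a\sum_i(\xi_ih_i^s-ah_i^2)\Big)\le1 .$$
Passing from the class to the net changes the sum by at most $3k$. Summing the exponential moments over the net gives
$$\mathrm E_\xi\sup_h\sum_i(\xi_ih_i^s-ah_i^2)\le\Theta:=Ck\log(em/k).$$
Symmetrization with an independent sample then gives
$$\mathrm E\sup_h\big[(P-P_m)h-a(P+P_m)h^2\big]\le\frac{2\Theta}m,\qquad\mathrm E\sup_h\big[(P_m-P)h^2-a(P+P_m)h^2\big]\le\frac{2\Theta}m .$$
Add $a/(1-a)$ times the second inequality to the first. The terms in $P_mh^2$ cancel, and $Ph^2$ has coefficient $-2a/(1-a)=-1/9$. So the last term of (9) is at most $3H\Theta/m$.

Finally, average over the test mask. Then $\mathrm E[P_m\bar\ell_1]$ is at most the expected empirical dropout risk of $\mathbf w^{(1)}$. For step size $\eta$, the SGD iterates and stochastic gradients satisfy [1, Lemma 1]
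$$\sum_{t\le T}\mathbf g_t^\top(\mathbf w_t-\mathbf w_*)\le\frac{r^2}{2\eta}+\frac\eta2\sum_{t\le T}\|\mathbf g_t\|_2^2 .$$
Here $\mathbf g_t$ is unbiased for the gradient of the convex empirical dropout risk, and $\mathrm E\|\mathbf g_t\|_2^2\le B^2$. Thus $\mathrm E[P_m\bar\ell_1]\le\widehat{\mathcal L}(\mathbf w_*)+Br/\sqrt T$, and (9) proves the theorem. ∎

### 7.6 Proof of Theorem 3

*(a)* Let $d=\min\{k,n,\lfloor Br\sqrt n/2\rfloor\}$ and $\nu=2\sqrt d/r$. Draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^d$. Give each example $(\nu\mathbf e_j,\theta_j)$ probability $1/(4n)$, and put the remaining mass on $\mathbf x=0$ with a fair label. Let $\mathbf w_*=2\boldsymbol\theta/\nu$, so $\|\mathbf w_*\|_2=r$. Since $\mathrm E[\epsilon_j^2]=1+(d-1)/k\le2$,
$$\mathrm E\|\mathbf x\circ\boldsymbol\epsilon\|_2^2\le\frac{2d^2}{nr^2}\le B^2 .$$

With $\lambda=k/d\ge1$, the dropout loss of $\mathbf w_*$ on a nonzero example is at most
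$$\mathrm E[e^{-2\epsilon_j}]\le\exp\big(-\lambda(1-e^{-2/\lambda})\big)\le\exp\big(-(1-e^{-2})\big)<0.43 .$$
That example is absent from the sample with probability at least $3/4$. Its label is then still a fair coin, so the learner's expected loss on it is at least $\frac34\log2>0.51$. At $\mathbf x=0$ the comparator is optimal. The expected excess, averaged over $\boldsymbol\theta$, is therefore at least $d/(50n)$.

*(b)* Let $d=1$, so $\epsilon=1$ and $\widehat{\mathcal L}=\mathcal L$. All labels equal $1$. Under $\mathcal P_0$, the feature is always $x_0=B/(4\sqrt n)$. Under $\mathcal P_1$, it equals $-B\sqrt n$ with probability $1/(2n)$ and $x_0$ otherwise. Both distributions have $\mathrm E[x^2]\le B^2$. Write $\mathcal L_0,\mathcal L_1$ for their risks.

By Jensen's inequality we may take the learner to be deterministic. Let $\bar w$ be its output on the sample consisting only of $x_0$. If $\bar w<r/2$, then $rx_0\le1/4$ gives
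$$\mathcal L_0(\bar w)-\mathcal L_0(r)\ge\frac{rx_0}{2}\,\sigma(-1/4)\ge\frac{Br}{20\sqrt n}.$$
Now suppose $\bar w\ge r/2$. We have
$$\mathcal L_1'(0)\ge\frac{B}{8\sqrt n},\qquad\mathcal L_1'(-r)\le\frac{B}{\sqrt n}\Big(\frac{\sigma(-2)}2-\frac1{16}\Big)<0 .$$
So the global minimizer $w_*$ of $\mathcal L_1$ lies in $[-r,0]$, and convexity gives $\mathcal L_1(\bar w)-\mathcal L_1(w_*)\ge Br/(16\sqrt n)$. Under $\mathcal P_1$ the learner outputs $\bar w$ with probability at least $1/2$, and its excess is never negative. This proves the claim. ∎

### 7.7 Proof of Theorem 4

*Upper bound.* Take $K=2k$. Predict with the Bayesian mixture of the predictors $\beta'g_{\mathbf u}$. Its prior draws $(J_t,U_t)_{t\le K}$ and $\mathbf u$ as in Definition 2, and draws $\beta'$ uniformly from $\{\frac12+\frac{i}{2n}:0\le i\le n\}$. Let $S(\mathbf u,\beta')$ be the total loss of $\beta'g_{\mathbf u}$. By the telescoping in (6) and Jensen's inequality, the learner's total loss is at most
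$$\mathrm E_{J,U}\Big[-\log\sum_{\mathbf u,\beta'}\frac{\pi(\mathbf u)}{n+1}\,e^{-S(\mathbf u,\beta')}\Big].$$
Given a comparator $\mathbf w$, take $(\mathbf u,\beta)$ from Proposition 1 and round $\beta$ down to a grid point $\beta'$. Then $1-1/n\le\beta'/\beta\le1$. Convexity, nonnegativity and $\ell(0,y)=\log2$ give $\ell(\beta'z,y)\le\ell(\beta z,y)+1/n$. Keep only this term of the sum, and apply (3) and (4). The regret is at most $\Gamma+\log(n+1)+1+k/8$.

*The term $k\Lambda$.* We use binary search over thresholds, as in the lower bound of [9], but search over exponents. Let $h=\lfloor\log_2\log_{32}A\rfloor\ge1$, $N=2^h$ and $\nu=16^N\sqrt k/r$. Then $c\Lambda\le h\le2\Lambda$, so $kh\le n$.

Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\{0,\dots,N-1\}$, and let $w_j=4\cdot16^{\theta_j}/\nu$. Then $\|\mathbf w\|_2\le r$. For each $j$, spend $h$ rounds on a binary search for $\theta_j$. A query $i\ge1$ presents $\mathbf x=\nu16^{-i}\mathbf e_j$, with label $1$ if $\theta_j\ge i$ and $-1$ otherwise. All remaining rounds present $\mathbf x=0$ with fair labels. Here $\epsilon_j=m_j$ and $\mathrm E[m_j^2]\le2$, so the total second moment is at most
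$$kh\nu^2\le\frac{k^2\,32^{2N}}{r^2}\le\frac{k^2A^2}{r^2}=nB^2 .$$

Every label is a fair coin given the past, so the learner's expected loss is at least $\log2$ per round. In a search round there are two cases.

- If the label is $1$, then $w_jx_j\ge4$. The comparator loses at most $\Pr(m_j=0)\log2+e^{-4}\le0.28$.
- If the label is $-1$, then $0<w_jx_j\le1/4$. The comparator loses at most $\log2+1/4\le0.95$.

In all other rounds the comparator loses $\log2$. The expected regret is thus at least $(\log2-0.615)kh\ge ck\Lambda$.

*The term $\log n$.* Present $\mathbf x=(B/\sqrt{2k})\mathbf 1$ in every round. For $\mathbf w$ proportional to $\mathbf 1$, the prediction does not depend on the mask, and it ranges over $[-Br/\sqrt2,Br/\sqrt2]$. Since $Br\ge1$, the comparators include every constant probability in $[0.4,0.6]$. The learner's probabilities of the $2^n$ label sequences sum to one. Hence, as in [20], some sequence has regret at least
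$$\log\sum_{0.4n\le i\le0.6n}\binom ni\Big(\frac in\Big)^i\Big(1-\frac in\Big)^{n-i}\ge\frac12\log n-C$$
for $n\ge5$, by Stirling's formula. Since $k\Lambda\ge1$, the larger of the two lower bounds is at least $c(k\Lambda+\log n)$ for all admissible $n$. ∎
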